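# The current duration design under seasonal variation: identifiability and rates of estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** In the current duration design, the time-to-pregnancy (TTP) distribution is inferred from how long the couples in a survey have been trying. Gasbarra et al. (2015) studied Bayesian consistency when attempts start at a constant rate, and remarked that this assumption neglects seasonal variation. We ask how far such results extend when the rate is an unknown periodic function. If the survey is held on one date and some attempts last over a year, the survival function $S$ is identifiable exactly when the measure $d(-\log S)$ has no nonzero periodic minorant. For bounded hazard rates comparable to their decreasing annual envelopes, we find the local minimax rate for $S(t)$, with $t$ a non-integer number of years, for every sample size and every length of fieldwork up to one year. In this class, on a single date, a finite variance rules out the usual rate $n^{-1/3}$. One estimator attains the lower bound throughout the class, with no logarithmic loss. For survival conditional on a positive duration, it comes with a confidence interval of the same order of length, valid in finite samples for all survival functions and seasonal patterns.

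## 1 Introduction

The current duration design asks couples who are trying to conceive how long they have been trying, and needs no follow-up (Keiding et al., 2002, 2012). If attempts start at a constant rate, the answers have a density proportional to the survival function of the waiting time. Under local smoothness conditions this function can be estimated at the rate $n^{-1/3}$ (Woodroofe and Sun, 1993; Kulikov and Lopuhaä, 2006). Gasbarra et al. (2015) introduced logistic gamma process priors for the problem and studied their consistency. For Dirichlet mixture priors, Salomond (2014) obtained the pointwise rate $n^{-2/9}$ up to logarithms, and Jongbloed et al. (2021) extended it to the origin with a restricted prior.

The conversion of all these results into statements about TTP depends on the constant rate. Gasbarra et al. (2015, Section 2) name seasonal variation as one effect that is thereby ignored, and pregnancy planning is indeed seasonal (Basso et al., 1995; Wesselink et al., 2020). We know of no earlier identifiability theorem or rate for this design with an unknown seasonal factor.

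We show that the seasonal factor can be removed using two sources of information: the spread of the interview dates, and very long attempts, provided that their hazard rate is small. For bounded hazard rates comparable to their decreasing envelopes, and durations that are not whole years, one integral equation combining these sources gives the optimal rate. For the distribution used in the Monte Carlo study of Gasbarra et al., the rate from a single-date survey is only about $(\log n)^{-0.84}$. Fieldwork lasting on the order of $n^{-1/6}$ years is then necessary and sufficient to restore $n^{-1/3}$.

## 2 The seasonal model: the main concepts

Time is measured in years. We write

$X=$ total duration of an attempt;
$Y=$ current duration at the interview;
$D=$ date of the interview;
$\Delta\in[0,1]=$ length of the fieldwork.

The survival function $S=e^{-Z}$ of $X$ satisfies $S(0)=1$ and $E(X)<\infty$. When $Z$ is absolutely continuous, $\lambda=Z'$ is the hazard rate.

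Attempts start according to a Poisson process with intensity proportional to $p(-x)$ at calendar time $x$. Here $p$ is unknown, positive and 1-periodic, with $\int_0^1p=1$. Durations are independent of starting dates, and interviews are spread uniformly over $[0,\Delta]$. An attempt of age $y$ at date $d$ began at $d-y$ and has not ended. Among the couples found trying, $(D,Y)$ therefore has density

$$p(y-d)f(y),\qquad f\propto S, \tag{1}$$

with respect to the product of the uniform distribution on $[0,\Delta]$ and Lebesgue measure on $[0,\infty)$. We observe $n$ independent copies. The case $\Delta=0$ is a single-date survey, and $p\equiv1$ gives the usual formula $f=S/E(X)$.

The marginal density of $Y$ is $\bar pf$, where $\bar p(y)$ is the average of $p(y-d)$ over the fieldwork. We put $\pi(I)=\int_I\bar p$, so that $\pi(I)=1$ for intervals of length one. The parameter of interest is

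$$\theta=P(X>t\mid X>s)=f(t)/f(s),\qquad 0\le s<t,$$

which equals $S(t)$ when $s=0$.

## 3 Identifiability

Let $\Delta=0$ and $S(1)>0$, and put $\tau=\inf\{y:S(y)=0\}\in(1,\infty]$. Let $\nu$ be the largest 1-periodic measure with $\nu\le dZ$ on $(0,\tau)$, and let $|\nu|$ be its mass per period. If there is a hazard rate, then

$$|\nu|=\int_0^1\inf\{\lambda(x+i): i=0,1,\dots,\ x+i<\tau\}\,dx .$$

**Proposition 1** *A survival function $e^{-Z_1}$ gives, with some seasonal factor, the same law of $Y$ as $(S,p)$ if and only if it has the same endpoint $\tau$ and*

$$dZ_1=dZ-\nu+\nu_1\quad\text{on }(0,\tau)$$

*for a periodic measure $\nu_1\ge0$ with $|\nu_1|=|\nu|$. For non-integer $t<\tau$, the possible values of $Z_1(t)$ form an interval of length $|\nu|$. In particular, $S$ is identifiable if and only if $\nu=0$.*

**Proof** By (1), positivity of the seasonal factors and right continuity, equal laws force equal endpoints and periodicity of $\varphi=Z_1-Z$ on $[0,\tau)$. Conversely, such a $\varphi$ is bounded and is compensated by $p_1\propto pe^{\varphi}$.

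The periodic signed measure $d\varphi$ has mass zero per period. The function $Z+\varphi$ is non-decreasing exactly when the negative part of $d\varphi$ is dominated by $dZ$, or equivalently by $\nu$. This is the condition $\nu_1:=\nu+d\varphi\ge0$. Finally, $\varphi(t)=(\nu_1-\nu)((\lfloor t\rfloor,t])$, and $\nu_1((\lfloor t\rfloor,t])$ can take any value in $[0,|\nu|]$. □

For example, if $X$ is exponential with a mean of six months, unlimited data leave $S(t)$ anywhere in $[e^{-2},1]$ for each $0<t<1$. Whole years are an exception, since the seasonal factor then cancels. On the other hand, a hazard rate tending to zero gives identifiability. Removing a periodic factor through behaviour at infinity is also the idea behind the Bohr–Mollerup theorem and its extensions (Webster, 1997).

## 4 A lower bound

Fix a survival function $S_0$ with finite mean and hazard rate $\lambda_0$. Define the decreasing annual envelope $\bar\lambda(y)=\sup_{z\ge\lfloor y\rfloor}\lambda_0(z)$. We assume:

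**(A)** $\lambda_0$ is bounded and positive on $(0,\infty)$, and $\bar\lambda/\lambda_0$ is bounded on $[y_0,\infty)$ for every $y_0>0$.

Let $\mathcal C(S_0)$ consist of the pairs $(S,p)$ with

$$\lambda_0/2\le\lambda\le2\lambda_0,\qquad S_0/2\le S\le2S_0,\qquad 1/2\le p\le2 .$$

Write $P_0$ for the stationary model $(S_0,1)$, and let

$$r(u)=P_0\big(\bar\lambda(Y)\le u\big).$$

Roughly, $r(u)$ is the proportion of sampled couples whose hazard rate has fallen below $u$. For $\varepsilon>0$ put, with $1/0=\infty$,

$$v=1\wedge\frac1{n\varepsilon\Delta^2},\qquad w(u)=1\wedge\frac1{\sqrt{n\varepsilon\,u\,r(u)}},\qquad \Phi(\varepsilon)=\int_0^vw(u)\,du . \tag{2}$$

The function $\Phi$ is continuous, non-increasing and at most one. The rate is

$$\varepsilon_n(\Delta)=\min\{\varepsilon\ge n^{-1/3}:\Phi(\varepsilon)\le\varepsilon\}. \tag{3}$$

**Theorem 1** *Assume (A), and let $t-s$ be non-integer. For every $\delta>0$ there is $c>0$ with the following property. For all $n$ and $\Delta\in[0,1]$, some $(S_1,p_1)\in\mathcal C(S_0)$, with law $P_1$ and parameter $\theta_1$, satisfies*

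$$d_{TV}(P_0^n,P_1^n)\le\delta,\qquad|\theta_1-\theta_0|\ge c\,\varepsilon_n(\Delta).$$

As in the two-point method of Donoho and Liu (1991), every estimator therefore errs by at least $c\varepsilon_n(\Delta)/2$, with probability at least $(1-\delta)/2$, under one of these laws. A confidence interval with coverage $1-\alpha$ on $\mathcal C(S_0)$ contains both parameter values with $P_0^n$-probability at least $1-2\alpha-\delta$. Thus the bound on its length applies even when there is in fact no seasonality.

The proof, in the Appendix, superposes seasonal bumps of widths proportional to $w(u)$. In years where $\bar\lambda>u$, the bump indexed by $u$ is cancelled by a change in $S$. It can then be detected only through the remaining fraction $r(u)$ of the sample, or through the interview dates.

## 5 An adaptive estimator

We construct bounds for $f$ from the probabilities of *cells*, that is, subsets of the sample space. In this section the deterministic inequalities assume only that $f$ is positive and non-increasing.

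Split the sample into two parts of size $n'=\lfloor n/2\rfloor$. Since (2) depends on $n$ and $\varepsilon$ only through $n\varepsilon$, we have $\varepsilon_{n'}(\Delta)\le3\varepsilon_n(\Delta)$. We may therefore write $n$ for $n'$ in the construction and its analysis.

### 5.1 Choice of parameters

In the first part of the sample, let $N_K=\#\{i:Y_i\ge K\}$ and $n_K=N_K-N_{K+1}$ for integers $K\ge0$. Define

$$\hat K(u)=\min\{K:n_K+\sqrt{N_K}\le uN_K\},\qquad\hat r(u)=N_{\hat K(u)}/n .$$

Let $\hat\varepsilon$ solve (3) with the non-decreasing function $\hat r$ in place of $r$. For the rest of this section $\varepsilon=\hat\varepsilon$, and $v,w$ are computed from $\hat\varepsilon$ and $\hat r$.

Put $u_j=2^{-j}v$, $w_j=w(u_j)$ and $K_j=\hat K(u_j)$. Let $J$ be the first $j\ge0$ with $w_j=1$. Set $\omega_j=w_j/4$ for $j<J$, and $\omega_J=1$. We have $w_{j+1}\ge\sqrt2\,w_j$ when $j+1<J$, and $\int_{u_j/2}^{u_j}w\ge u_jw_j/2$. Hence

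$$\sum_{j<J}\omega_j<1,\qquad\sum_{j\le J}u_jw_j\le2\varepsilon,\qquad\sum_{j<J}\frac1{n\hat r(u_j)w_j}=\varepsilon\sum_{j<J}u_jw_j\le2\varepsilon^2 . \tag{4}$$

With $h=(n\varepsilon)^{-1/2}$, the inequalities $n\varepsilon^3\ge1$ and $vw(v)\le\varepsilon$ also give

$$h\le\varepsilon,\qquad (nh)^{-1}\le\varepsilon^2,\qquad\omega_0\ge h/4,\qquad v\omega_0\le\varepsilon. \tag{5}$$

### 5.2 Comparing seasons by means of long attempts

Fix $x\ge0$ and an interval $I_0\subset[x,x+2]$ of length $\omega_0$, to be specified below. Place consecutive intervals $I_1,\dots,I_J$ of lengths $\omega_1,\dots,\omega_J$ immediately to its right. Define

$$T(I,K)=\{Y\in I+i\text{ for some integer }i\ge K+2\},\qquad\Lambda_-=\prod_{j<J}\frac{P(T(I_{j+1},K_j))}{P(T(I_j,K_j))}.$$

Define $\Lambda_+$ in the same way, placing the intervals successively to the left. The function $R(z)=\sum_{i\ge0}f(z+i)$ is non-increasing, and

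$$P(T(I,K))=\int_I\bar p(z)R(z+K+2)\,dz. \tag{6}$$

Thus $P(T(I,K))/\pi(I)$ is an average of $R(\cdot+K+2)$ over $I$. The $j$th factor of $\Lambda_-$ is consequently at most $\pi(I_{j+1})/\pi(I_j)$, and the reverse holds for $\Lambda_+$. As $\pi(I_J)=1$,

$$\Lambda_-\le1/\pi(I_0)\le\Lambda_+ . \tag{7}$$

### 5.3 Comparing durations by means of interview dates

If $v=1$, the dates are not needed. Take $I_0=[x,x+\omega_0)$ and

$$\Theta_\pm(x)=\Lambda_\pm\,P(Y\in I_0).$$

If $v<1$, then $\Delta>h$. Put $m=\lceil4\omega_0/h\rceil$ and $h'=\omega_0/m\in[h/8,h/4]$. Let $C_l=[x+lh',x+(l+1)h')$ and $F_l=\int_{C_l}f$ for $0\le l\le m+1$. Take $I_0=C_1\cup\dots\cup C_m$ and

$$\Theta_\pm(x)=\Lambda_\pm\sum_{l=1}^mP(Y\in C_l)\frac{F_0}{F_{l\pm1}} .$$

Monotonicity gives $\pi(C_l)F_{l+1}\le h'P(Y\in C_l)\le\pi(C_l)F_{l-1}$.

In both cases, (7) shows that $\Theta_\pm(x)$ enclose an average of $f$ over a subinterval of $[x,x+\varepsilon]$, namely $P(Y\in I_0)/\pi(I_0)$ or $F_0/h'$. Therefore

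$$\Theta_-(x)\le f(x),\qquad f(x+\varepsilon)\le\Theta_+(x),\qquad\Theta_-(x)\le\Theta_+(x). \tag{8}$$

It remains to express $F_l/F_0$ by cell probabilities. We chain overlapping strata, as is done for biased and doubly truncated samples (Vardi, 1985; Efron and Petrosian, 1999). Put $x_j=x+j\Delta/3$ and $B_j=\{x_{j-1}\le Y-D<x_j\}$. For an interval $E\subset[x_j,x_{j+2})$, (1) gives

$$P(B_j,\,Y\in E)=\frac1\Delta\int_{x_{j-1}}^{x_j}p\ \int_Ef . \tag{9}$$

Suppose that $C_l$ starts in $[x_i,x_{i+1})$. Set $E_0=C_0$, $E_j=[x_j,x_{j+1})$ for $1\le j\le i$, and $E_{i+1}=C_l$. Then

$$\frac{F_l}{F_0}=\prod_{j=0}^i\frac{P(B_j,\,Y\in E_{j+1})}{P(B_j,\,Y\in E_j)} . \tag{10}$$

### 5.4 Confidence bounds

Let $N(A)$ count the observations of the second part of the sample in a cell $A$, and let $k=6\lceil1/\varepsilon\rceil$. In the expression for $\Theta=\Theta_\pm(x)$, replace $P(A)$ by $(N(A)-k)^+/n$ in every numerator, and by $(N(A)+k)/n$ in every denominator. Call the result $\Theta^L$. The opposite replacements give $\Theta^U$. Put

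$$L(x)=(\alpha/4)^{6/k}\,\Theta_-^L(x),\qquad U(x)=(4/\alpha)^{6/k}\,\Theta_+^U(x),$$

with $U(x)=\infty$ for $x<0$. Reading division by zero as $\infty$, define

$$\hat\theta=1\wedge\frac{L(t)}{L(s)},\qquad\theta_-=1\wedge\frac{L(t)}{U(s-\varepsilon)},\qquad\theta_+=1\wedge\frac{U(t-\varepsilon)}{L(s)} .$$

These statistics depend only on the data and on $\Delta,s,t,\alpha$.

**Theorem 2** *Let $0\le s<t$ and $0<\alpha<1$.*

1. *For all $n\ge2$, $\Delta\in[0,1]$ and $(S,p)$ with $S(s)>0$, the interval $[\theta_-,\theta_+]$ covers $\theta$ with probability at least $1-\alpha$.*
2. *If $S_0$ satisfies (A), then for every $\delta>0$ there is $C<\infty$ such that, for all $n\ge2$, $\Delta\in[0,1]$ and $(S,p)\in\mathcal C(S_0)$, with probability at least $1-\delta$,*
$$|\hat\theta-\theta|+|\theta_+-\theta|+\mathbf 1(s>0)\,|\theta_--\theta|\le C\varepsilon_n(\Delta).$$

For non-integer $t-s$, Theorems 1 and 2 identify (3) as the minimax rate in probability on $\mathcal C(S_0)$. The lower confidence bound is trivial at $s=0$. This reflects the undetectable mass near the origin described by Gasbarra et al. (2015, Section 3). The aim of combining validity under a shape constraint with locally optimal length follows Dümbgen (2003) and Cai et al. (2013).

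## 6 Non-parametric Bayesian estimation

Applied to the posterior median, Theorem 1 shows that no prior gives contraction for $\theta$ at a rate $o(\varepsilon_n(\Delta))$ uniformly on $\mathcal C(S_0)$. A form of consistency does survive for the logistic gamma prior.

Let $\Delta=0$, and let $Z$ be a homogeneous gamma process on $[0,\infty)$ with fixed parameters. Conditioning on the fractional parts $\{Y_i\}$ removes $p$ and leaves the likelihood

$$\prod_{i=1}^n\frac{S(Y_i)}{R_S(\{Y_i\})},\qquad R_S(x)=\sum_{j\ge0}S(x+j). \tag{11}$$

**Proposition 2** *Suppose that the true survival function is continuous and positive, with $E(X^2)<\infty$ and $\nu=0$. For every $p$ and all $0<s<t$, the posterior of $\theta$ based on (11) is almost surely consistent.*

The proof is in the Appendix. By Proposition 1, the condition $\nu=0$ cannot be dropped.

## 7 Some illustrations of the rate

**Corollary 1** *Assume (A), and let $u_n^*=\sup\{u\le1:nu^2r(u)\le1\}$.*

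1. *We have $\varepsilon_n(0)\asymp n^{-1/3}$ if $\int_0^1\{ur(u)\}^{-1/2}du<\infty$, and $n^{1/3}\varepsilon_n(0)\to\infty$ otherwise. The integral diverges whenever $E(X^2)<\infty$.*
2. *For every $\Delta\in[0,1]$,*
$$n^{-1/3}\vee\Big(u_n^*\wedge\frac1{\Delta\sqrt n}\Big)\le\varepsilon_n(\Delta)\le n^{-1/3}\vee\Big(\varepsilon_n(0)\wedge\frac1{\Delta\sqrt n}\Big).$$

**Proof** For $\Delta=0$, the quantity $\sqrt{n\varepsilon}\,\Phi(\varepsilon)$ increases to the stated integral as $n\varepsilon\to\infty$. At $\varepsilon=Mn^{-1/3}$, the condition $\Phi(\varepsilon)\le\varepsilon$ says that this quantity is at most $M^{3/2}$. This proves the criterion.

If $\bar\lambda(y)\le u$, then $S_0(y)\le eS_0(y+1/u)$. Hence $r(u)\le eP_0(Y\ge1/u)\le euE_0(Y)$. Since $E_0(Y)=E(X^2)/\{2E(X)\}$, a finite variance makes the integral diverge.

The upper bound in part 2 follows from $\Phi\le v$ and monotonicity in $\Delta$. For the lower bound, let $\varepsilon<\varepsilon'<u_n^*\wedge(\Delta\sqrt n)^{-1}$. Then $v\ge\varepsilon'$ and $w=1$ on $(0,\varepsilon']$, so $\Phi(\varepsilon)>\varepsilon$. □

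Gamma-distributed fecundability gives the Pareto law $S_0(y)=(1+y/b)^{-\beta}$, where we take $\beta>1$. Here $r(u)\asymp u^{\beta-1}$. For $\Delta=0$, $\Phi(\varepsilon)$ has order $(n\varepsilon)^{-1/2}$, $(n\varepsilon)^{-1/2}\log(n\varepsilon)$ or $(n\varepsilon)^{-1/\beta}$, according as $\beta<2$, $\beta=2$ or $\beta>2$.

The generalized gamma law simulated by Gasbarra et al. (2015) has density proportional to $y^{\eta}\exp(-cy^\gamma)$, with $\eta\approx0.11$ and $\gamma\approx0.544$. Its hazard rate has order $y^\eta$ at zero and $y^{\gamma-1}$ at infinity. Thus (A) holds and $\log(1/r(u))\asymp u^{-\gamma/(1-\gamma)}$ as $u\downarrow0$, so $u_n^*\asymp(\log n)^{-(1-\gamma)/\gamma}$. For $u$ above a large multiple of $u_n^*$ we have $r(u)\ge n^{-1/2}$, and hence $\varepsilon_n(0)\asymp u_n^*$.

| Waiting time distribution | Rate on a single date |
|---|---|
| Pareto, $1<\beta<2$ | $n^{-1/3}$ |
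| Pareto, $\beta=2$ | $n^{-1/3}(\log n)^{2/3}$ |
| Pareto, $\beta>2$ | $n^{-1/(\beta+1)}$ |
| The generalized gamma law above | $(\log n)^{-(1-\gamma)/\gamma}$ |
| Exponential | no consistent estimator |

In the last three rows the bounds of part 2 have the same order. There, the cube root rate holds if and only if $\Delta\gtrsim n^{-1/6}$. In the exponential case, uniform consistency on $\mathcal C(S_0)$ is possible if and only if $n\Delta^2\to\infty$.

## 8 Discussion

Analyses of current durations often censor the data after one or two years. Under unknown seasonality and short fieldwork, this discards the observations that separate season from duration. Long recalled durations are also the least reliable, so spreading the interviews over time is the safer remedy. For $S(t)$, the loss in the last three examples is not caused by rough seasonal patterns: it persists when $\log p$ is known to be a single cosine wave (Remark 1).

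Our results concern orders of magnitude, and the constants in the confidence interval have not been optimized. We have not shown that the posterior of Section 6 attains (3). The model allows seasonal starting dates, but not the seasonal fecundability reported by Wesselink et al. (2020). As usual in this design, $X$ ends either in pregnancy or in giving up.

## 9 Appendix: Proofs of the rate and consistency results

The constants $c,C$ may depend on $S_0,s,t,\alpha,\delta$, but not on $n$, $\Delta$ or the member of $\mathcal C(S_0)$.

### 9.1 The lower bound

**Proof of Theorem 1** At least one of $s,t$ is non-integer. Call it $z$ and the other one $z'$. Let $\rho\in(0,1/4]$ be half the distance from $z$ to $\mathbb Z\cup(z'+\mathbb Z)$, and write $\varepsilon=\varepsilon_n(\Delta)$.

It suffices to find a periodic function $\varphi$ and a Lipschitz function $\psi$, both with values in $[0,1]$, such that

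$$\psi(0)=\psi(z')=0,\qquad\psi(z)\ge c\varepsilon,\qquad|\psi'|\le C\lambda_0,\qquad E_0\xi^2\le C/n, \tag{12}$$

where $\xi=\varphi(Y-D)-\psi(Y)$ and the constants do not depend on $\delta$. Indeed, for small $\kappa>0$ the pair $S_1=S_0e^{-\kappa\psi}$, $p_1\propto e^{\kappa\varphi}$ then lies in $\mathcal C(S_0)$, and $|\theta_1-\theta_0|\ge c\kappa\varepsilon$. Since $dP_1/dP_0\propto e^{\kappa\xi}$,

$$KL(P_0,P_1)=\log E_0e^{\kappa\xi}-\kappa E_0\xi\le E_0(e^{\kappa\xi}-1-\kappa\xi)\le\kappa^2E_0\xi^2 .$$

Pinsker's inequality gives $d_{TV}(P_0^n,P_1^n)\le C\kappa$, which is at most $\delta$ for small $\kappa$.

If $\varepsilon=n^{-1/3}$, the usual choice $\varphi=0$, $\psi(y)=(\rho\varepsilon-|y-z|)^+$ satisfies (12). Otherwise $\int_0^vw=\varepsilon$, by continuity of $\Phi$. In that case put

$$b_u(y)=\big(\rho w(u)-\operatorname{dist}(y-z,\mathbb Z)\big)^+,$$

$$\varphi(y)=\int_0^vb_u(y)\,du,\qquad\psi(y)=\int_0^{v\wedge\bar\lambda(y)}b_u(y)\,du .$$

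Each $b_u$ vanishes within distance $\rho$ of the integers and of $z'$, and $\bar\lambda$ is constant between integers. So $\psi$ is Lipschitz, vanishes on $[0,\rho]$ and at $z'$, and has $|\psi'|\le\bar\lambda\le C\lambda_0$ on $[\rho,\infty)$. As $w$ is non-increasing and $v\le1$, we also have $\psi(z)\ge\rho(1\wedge\bar\lambda(z))\varepsilon$.

It remains to bound $E_0\xi^2$. The function $S_0$ varies by a bounded factor within each year. Hence, for periodic $g\ge0$ and integer $K\ge0$,

$$E_0\{g(Y)\mathbf 1(Y\ge K)\}\le CP_0(Y\ge K)\int_0^1g. \tag{13}$$

Under $P_0$ the variables $D$ and $Y$ are independent. Also $\int_0^1|b_u'b_{u'}'|=2\rho\, w(u\vee u')$. By (13) with $K=0$ and the Cauchy–Schwarz inequality,

$$E_0\{\varphi(Y-D)-\varphi(Y)\}^2\le C\Delta^2\int_0^1(\varphi')^2\le C\Delta^2\int_0^vuw(u)\,du\le C\Delta^2v\varepsilon\le\frac Cn .$$

Next, $\varphi-\psi=\int_0^vb_u\mathbf 1(\bar\lambda\le u)\,du$. The event $\{\bar\lambda(Y)\le u\}$ is empty or of the form $\{Y\ge K\}$. For $u<u'$, (13) therefore gives

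$$E_0\{b_u(Y)b_{u'}(Y)\mathbf 1(\bar\lambda(Y)\le u)\}\le Cr(u)w(u)w(u')^2\le\frac{Cw(u')}{n\varepsilon\sqrt{uu'}} .$$

The last step uses $r(u)\le\sqrt{r(u)r(u')}$ and $\sqrt{r(u)}\,w(u)\le(n\varepsilon u)^{-1/2}$. Integrating over $0<u<u'<v$ yields

$$E_0\{\varphi(Y)-\psi(Y)\}^2\le\frac C{n\varepsilon}\int_0^vw(u')\,du'=\frac Cn .$$

This proves (12). □

**Remark 1** Let $s=0$, and suppose also that $\lambda_0(y)\ge cy$ near zero, as in all examples of Section 7. Put

$$u=\tfrac12\min\{u_n^*,(\Delta\sqrt n)^{-1},\bar\lambda(t)\},\qquad\varphi(y)=u\sin^2(\pi y),\qquad\psi=\varphi\,\mathbf 1(\bar\lambda>u).$$

Then $E_0\xi^2\le Cu^2(\Delta^2+r(u))\le C/n$, and (12) holds with $u$ in place of $\varepsilon$. Together with the choice $\varphi=0$, this gives the left side of Corollary 1(2) as a lower bound, up to a constant, within the family $p(y)\propto\exp(a\cos2\pi y)$.

### 9.2 The upper bound

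The first lemma concerns the second part of the sample, with the first part held fixed.

**Lemma 1** *If $S$ is everywhere positive, then for $\Theta=\Theta_\pm(x)$,*

$$E(\Theta^L/\Theta)^{k/6}\le1,\qquad E(\Theta/\Theta^U)^{k/6}\le1 .$$

**Proof** Let $A_1,\dots,A_d$ be disjoint cells with probabilities $P_j>0$, and write $(N)_k=N(N-1)\cdots(N-k+1)$. Summing the multinomial probabilities gives

$$E\prod_j(N(A_j))_k=(n)_{dk}\prod_jP_j^k,\qquad E\prod_j\frac1{(N(A_j)+k)_k}\le\frac{n!}{(n+dk)!}\prod_jP_j^{-k}.$$

In the second formula, the left side equals the right side times the probability that each $A_j$ receives at least $k$ of $n+dk$ observations. It follows that

$$E\prod_j\Big(\frac{(N(A_j)-k)^+}{nP_j}\Big)^k\le1,\qquad E\prod_j\Big(\frac{nP_j}{N(A_j)+k}\Big)^k\le1 . \tag{14}$$

Each summand of $\Theta$ consists of at most six products over disjoint cells, or reciprocals of such products. Three come from $\Lambda_\pm$: its denominators, its last numerator, and its other numerators. Here disjointness follows from the first bound in (4). Two come from the numerators and denominators of (10), and one from the remaining single cell.

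Hölder's inequality and (14) prove the assertion for each summand. It passes to the sum because $y^{k/6}$ and $y^{-k/6}$ are convex. □

For $(S,p)\in\mathcal C(S_0)$, put $Q_K=P(Y\ge K)$ and $q_K=Q_K-Q_{K+1}$. Then $Q_K\asymp\int_K^\infty f\asymp P_0(Y\ge K)$ and $q_K\asymp f(K)=\int_K^\infty\lambda f$. Consequently

$$q_K\le C\bar\lambda(K)Q_K,\qquad R(z)\ge cQ_K,\qquad|R'(z)|\le Cq_K\quad\text{for a.e. }z\in[K,K+t+6]. \tag{15}$$

The second bound uses boundedness of $\lambda$. For the third, $|R'(z)|=\sum_i(\lambda f)(z+i)$, and by (A) the function $\lambda f$ varies by a bounded factor within each year after the first. The sum is therefore at most $C\int_K^\infty\lambda f$. A term from the first year occurs only when $K=0$, and it is bounded.

**Lemma 2** *Assume (A) and $(S,p)\in\mathcal C(S_0)$. With probability at least $1-\delta$, we have $\hat\varepsilon\le C\varepsilon_n(\Delta)$ and, for all $u$ with $\hat r(u)>0$,*

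$$Q_{\hat K(u)}\ge c\,\hat r(u),\qquad q_{\hat K(u)}\le Cu\,Q_{\hat K(u)} . \tag{16}$$

**Proof** We first show that, for large $M=M(\delta)$, the following hold with probability at least $1-\delta$:

$$N_K/M\le nQ_K\le M(N_K\vee1)\quad\text{for all }K, \tag{17}$$

$$|n_K-nq_K|\le nq_K/2+M\sqrt{nQ_K}\quad\text{whenever }nQ_K\ge1/M. \tag{18}$$

For the uniform empirical distribution function $G_n$, both $\sup_yG_n(y)/y$ and $\sup_yy/(G_n(y)\vee n^{-1})$ over $0<y\le1$ are bounded in probability (Wellner, 1978). This gives (17).

A binomial variable $B$ with mean $\mu$ satisfies $E\{(|B-\mu|-\mu/2)^+\}^4\le C\mu$. For $\mu\le1$ this follows from the fourth central moment, and for $\mu>1$ from Bernstein's inequality. So (18) fails with probability at most

$$\frac C{M^4}\sum_{K:\,nQ_K\ge1/M}\frac{nq_K}{(nQ_K)^2}\le\frac C{M^4}\int_0^\infty\frac{dy}{(y\vee M^{-1})^2}=\frac{2C}{M^3},$$

where $C$ is an absolute constant.

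Now assume (17) and (18). If $K=\hat K(u)$ and $N_K\ge1$, then

$$nq_K\le C(n_K+\sqrt{N_K})\le CuN_K\le Cu\,nQ_K .$$

Together with (17), this proves (16).

For the remaining claim, let $\varepsilon=\varepsilon_n(\Delta)$, let $w$ be defined from $r$, and let $A$ be a large constant. Consider $u\in[\varepsilon,1/A]$ with $w(u)<1$, so that $nr(u)>u^{-2}$. Let $K$ be the first integer with $\bar\lambda(K)\le u$. Then $nQ_K\ge cnr(u)\ge cu^{-2}>M$ if $A$ is large. By (15), (17) and (18),

$$n_K+\sqrt{N_K}\le C(nq_K+\sqrt{nQ_K})\le Cu\,nQ_K\le AuN_K .$$

Hence $\hat r(Au)\ge N_K/n\ge r(u)/A$.

Let $\hat\Phi$ be defined by (2) with $\hat r$. In $\hat\Phi(2A\varepsilon)$, substitute $Au$ for the variable of integration. The integrand is at most 1 for $u<\varepsilon$, and at most $w(u)$ otherwise. Thus

$$\hat\Phi(2A\varepsilon)\le A\{\varepsilon+\Phi(\varepsilon)\}\le2A\varepsilon,$$

and $\hat\varepsilon\le2A\varepsilon$. □

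**Proof of Theorem 2** Condition on the first part of the sample, and write $\varepsilon=\hat\varepsilon$.

*Coverage.* Suppose that $S$ is positive. By (8), Lemma 1 and Markov's inequality, each of the bounds $L(x)\le f(x)$ and $f(x)\le U(x-\varepsilon)$, for $x=s,t$, fails with probability at most $\alpha/4$.

For general $S$, apply the resulting unconditional coverage to $(1-\eta)S(y)+\eta e^{-y}$ and let $\eta\downarrow0$. The sample laws converge in total variation, the parameters converge, and the interval is closed. This proves part 1.

*Bias.* Work on the event of Lemma 2, and let $0\le x\le t$. By (6), (15) and (16), the logarithm of the $j$th factor of $\Lambda_\pm$ differs from $\log\{\pi(I_{j+1})/\pi(I_j)\}$ by at most $Cu_j(\omega_j+\omega_{j+1})$. By (4) these errors sum to at most $C\varepsilon$. When $v<1$ we also have $F_{l-1}/F_{l+1}\le e^{Ch}$. Hence $\Theta_+(x)\le e^{C\varepsilon}\Theta_-(x)$, and (8) gives

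$$|\log\{\Theta_\pm(x)/f(x)\}|\le C\varepsilon . \tag{19}$$

*Cell sizes.* In any one summand of $\Theta=\Theta_\pm(x)$, the cells satisfy

$$\sum_A\frac1{nP(A)}\le C\varepsilon^2 . \tag{20}$$

For the cells of $\Lambda_\pm$, this follows from (6), (15), (16) and the last bound in (4). There are at most three short cells, each with probability at least $ch$, and (5) covers these. If $v<1$, the remaining cells of (10) number at most $C\omega_0/\Delta$, and each has probability at least $c\Delta$ by (9). They contribute at most

$$C\omega_0/(n\Delta^2)=C\varepsilon v\omega_0\le C\varepsilon^2 .$$

All summands together contain at most $C/h$ short cells. Their other cells come from the same two collections just bounded. The sum in (20) over all distinct cells is therefore at most $C\varepsilon^2+C/(nh^2)\le C\varepsilon$.

*Sampling error.* We may assume that $\varepsilon$ is below any fixed positive constant. Otherwise Lemma 2 bounds $\varepsilon_n(\Delta)$ from below, and part 2 is trivial. In particular we assume $\varepsilon<t$, and $\varepsilon<s$ if $s>0$.

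By Chebyshev's inequality, all cells satisfy $N(A)\ge nP(A)/2$, except with probability $C\varepsilon\le\delta$. By (20), $k\le12/\varepsilon\le nP(A)/4$ for each cell. Therefore

$$\log\frac{N(A)+k}{N(A)-k}\le\frac{8k}{nP(A)} .$$

Applying (20) to each summand gives $\Theta^L\le\Theta^U\le e^{C\varepsilon}\Theta^L$. By Lemma 1, $\Theta^L\le\delta^{-\varepsilon}\Theta$ and $\Theta^U\ge\delta^{\varepsilon}\Theta$, except with probability $2\delta$.

These bounds and (19) show that $L(x)$ and $U(x)$ are within a factor $e^{C\varepsilon}$ of $f(x)$. At most four values of $x$ are used, and $\log f$ is Lipschitz. Since $\varepsilon\le C\varepsilon_n(\Delta)$, part 2 follows on replacing $\delta$ by a fixed fraction of it. □

### 9.3 Posterior consistency

We use the theorem of Schwartz (1965): if all Kullback–Leibler neighbourhoods of the true density have positive prior probability, then the posterior probability of each weak neighbourhood tends to one almost surely. We also use Lemma 3 of Gasbarra et al. (2015). For a gamma process on $[0,T]$, it states that every continuous non-decreasing function vanishing at zero belongs to the support in the supremum norm.

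**Proof of Proposition 2** Let $S_0=e^{-Z_0}$ be the true survival function, $g_0$ the density of $Y$, and $g_*$ that of $\{Y\}$. The posterior based on (11) is the ordinary posterior in the family

$$g_S(y)=g_*(\{y\})\,S(y)/R_S(\{y\}).$$

By the chain rule for relative entropy,

$$KL(g_0,g_S)\le\int(Z-Z_0)g_0+\log\frac{\int pS}{\int pS_0}.$$

Fix $\delta>0$. Since $E(X^2)<\infty$, we have $E(Y)<\infty$. Markov's inequality shows that, for a constant $C$ and all large integers $T$, the event

$$\int_T^\infty\{Z(y)-Z(T)\}g_0(y)\,dy\le\delta,\qquad\int_T^\infty p(y)e^{Z(T)-Z(y)}dy\le C$$

has prior probability at least $1/2$. It is independent of the event $\sup_{[0,T]}|Z-Z_0|\le\delta$, which has positive probability. On their intersection,

$$KL(g_0,g_S)\le3\delta+CS_0(T)\Big/\!\int pS_0\le4\delta$$

for large $T$. Schwartz's theorem therefore applies.

It remains to show that $g_{S_j}\to g_0$ weakly implies $S_j(t)/S_j(s)\to S_0(t)/S_0(s)$. For $0<a<1$ and an integer $K\ge1$, the $g_{S_j}$-probability of $(K,K+a)$ is at most $S_j(K)/S_j(a)$. This ratio must thus stay away from zero. So $S_j/S_j(s)$ is bounded above and away from zero on compact subsets of $(0,\infty)$.

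By Helly's theorem, every subsequence has a further subsequence along which $S_j/S_j(s)$ and $R_{S_j}/S_j(s)$ converge pointwise to monotone functions $S_*$ and $R_*$, the latter possibly infinite. Dominated convergence gives $g_0(y)=g_*(\{y\})S_*(y)/R_*(\{y\})$ almost everywhere. Hence the right-continuous version of $\log(S_*/S_0)$ is periodic. As $\nu=0$, the argument of Proposition 1 shows that it is constant. Continuity of $S_0$ then gives $S_*=S_0/S_0(s)$ on all of $(0,\infty)$. □
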